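# Necessary and Sufficient Overlap Conditions for Completing Positive Semidefinite Matrices in General Position Exist but Are Not Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a collection of principal submatrices determines every rank $r$ symmetric positive semidefinite (SPSD) matrix in general position, meaning that all $r\times r$ principal minors are nonzero. Bishop and Yu gave a sufficient condition on the overlaps and showed that it is necessary for certain arrangements. We prove that for each number of submatrices there is a necessary and sufficient condition. It is built from finitely many inequalities between overlap sizes and the rank, and it holds for all matrix sizes and ranks.

We then prove that no algorithm can produce this condition. Even when every index lies in exactly two submatrices, it is undecidable whether a given list of full rank assumptions on the overlaps guarantees recovery for all sizes and ranks. When all overlaps are scaled in proportion, the growth rate of the largest recoverable rank cannot be computed to within any factor below $4/3$. For each fixed rank $r\ge2$, deciding whether every matrix in general position is the unique SPSD completion of its observed entries is $\forall\mathbb R$-complete. These results concern worst case guarantees, not guarantees for almost every matrix.

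## 1 Introduction

A covariance matrix is often measured one group of variables at a time. When a neural population is recorded over several sessions, each session reveals one principal submatrix, and the covariances between neurons that were never recorded together are missing [1, 2]. Principal submatrices are also used as measurement designs in quantum state tomography [3]. In such settings one wants to know, before collecting data, whether the observed entries will determine a low rank matrix.

Bishop and Yu [1] gave a deterministic sufficient condition. A rank $r$ SPSD matrix can be recovered if the observed submatrices, or *blocks*, cover all indices and can be ordered so that each meets the union of its predecessors in a submatrix of rank $r$. Under further rank assumptions, they showed that this is also necessary for two blocks, for chains and for stars. It is not necessary in general, and their work leaves open what should replace it.

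Most other work on uniqueness concerns generic matrices and uses rigidity theory [4, 5]. With the diagonal observed, generic uniqueness among rank $r$ SPSD matrices can be tested in randomized polynomial time [6]. Hardness is known for problems in which the numerical entries are part of the input [7, 8]. Less is known about guarantees like that of [1], which hold for every matrix satisfying explicit rank assumptions. The closest result is due to Garamvölgyi [9], who showed that it is coNP-complete to decide whether a graph determines every configuration of distinct points on a line. For uniqueness among configurations of any dimension, which corresponds to SPSD completion, such characterization problems are described as largely open even on the line [10].

We answer the question for an arbitrary number of blocks. Theorem 1 shows that, for matrices in general position, finitely many overlap inequalities always give a necessary and sufficient condition. Theorem 2 shows that these inequalities can encode the smallest size of a solution to a system of matrix equations. Theorem 3 deduces that they cannot be computed, and Theorem 4 determines the complexity at every fixed rank.

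Several ingredients come from earlier work. Encoding arithmetic by points and lines goes back to von Staudt and underlies Mnëv's universality theorem [11]. Matrix versions were developed for matroids by Kühne, Pendavingh and Yashfe [12, 13]. Our source of undecidability is a theorem of Bridson and Wilton [14], which Herrmann, Tsukamoto and Ziegler [15] applied to subspace lattices. The relation between orthogonal maps and the subspaces they move is studied by Brady and Watt [16]. The new step is to force a prescribed subspace configuration using only the sizes of the overlaps, with no control over the entries of the matrix.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $S^n_+$ for the real $n\times n$ SPSD matrices. The principal submatrix of $A$ indexed by $\rho$ is $A(\rho,\rho)$. If $A=CC^T$, the rows of $C$ are written as column vectors $c_1,\dots,c_n$.

### 2.2 Patterns and recovery

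We use two assumptions.

**A1.** The observed entries are $\Omega=\bigcup_{l=1}^k\rho_l\times\rho_l$, where the blocks $\rho_1,\dots,\rho_k$ are nonempty and cover $[n]$.

**A2.** The matrix $A\in S^n_+$ has rank $r\ge1$, and all its $r\times r$ principal submatrices are nonsingular.

We always assume A1 and call $\Omega$, together with its blocks, a *pattern*. A matrix satisfying A2 is in *general position*. Equivalently, $A=CC^T$ with $C\in\mathbb R^{n\times r}$, and any $r$ rows of $C$ are independent.

A matrix $A$ is *determined* by $\Omega$ if no other SPSD matrix agrees with it on $\Omega$. For $1\le r\le n$, the pattern is *sufficient at rank $r$* if it determines every rank $r$ matrix in general position. One could instead require uniqueness only among SPSD matrices of rank at most $\operatorname{rank}A$. We call this the *rank constrained* version. Theorems 1–3 hold in both versions.

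For nonempty $\sigma\subseteq[k]$, the *cell* $\sigma$ consists of the indices that lie in exactly the blocks $\rho_l$ with $l\in\sigma$. The *shape* $\Sigma$ of a pattern is the set of $\sigma$ whose cells are nonempty. For $\mathcal I\subseteq\Sigma$, let $N(\mathcal I)$ be the union of the cells in $\mathcal I$, and let $n(\mathcal I)=|N(\mathcal I)|$.

The pattern $j\Omega$ is obtained by replacing each index with $j$ indices in the same cell. A pattern has *sequential overlap $s$* if its blocks can be ordered so that each block after the first shares at least $s$ indices with the union of its predecessors. Under A2, the condition of [1] is sequential overlap $r$.

## 3 Necessary and Sufficient Conditions

**Theorem 1.** *For every shape $\Sigma$ there is a finite list $\mathcal D_\Sigma$ of functions $d:2^\Sigma\to\{0,1,2,\dots\}$, each with $d(\emptyset)\geq 1$, with the following property. A pattern of shape $\Sigma$ fails to be sufficient at rank $r$, where $1\le r\le n$, if and only if some $d\in\mathcal D_\Sigma$ satisfies*

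$$n(\mathcal I)+d(\mathcal I)\le r\qquad\text{for all }\mathcal I\subseteq\Sigma\text{ with }d(\mathcal I)>0.\tag{1}$$

The list does not depend on $n$, $r$ or the cell sizes, and there are finitely many shapes on $k$ blocks. A pattern is therefore sufficient exactly at the ranks up to its *critical rank*

$$r^*(\Omega)=\min\Big\{n,\ \min_{d\in\mathcal D_\Sigma}\ \max_{\mathcal I:\,d(\mathcal I)>0}\big(n(\mathcal I)+d(\mathcal I)-1\big)\Big\}.$$

In particular, $r^*(j\Omega)$ is an affine function of $j$ for all large $j$. We call its slope, which is an integer, the *capacity* of $\Omega$.

As an example, consider a ring of $k\ge4$ blocks, each with at least $r$ indices, in which exactly the cyclically consecutive blocks meet. Let $b_1\le\dots\le b_k$ be the overlap sizes in increasing order. Corollary 9 shows that the ring is sufficient at rank $r$ if and only if

$$b_1+b_2\ge r\quad\text{and}\quad b_4\ge r.\tag{2}$$

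Thus three overlaps may be as small as $\lceil r/2\rceil$, but four overlaps may not all be smaller than $r$.

## 4 Computing the Conditions

### 4.1 Patterns encode matrix equations

A *system* $\mathcal E$ has variables $s_1,\dots,s_m$ and a finite nonempty set of equations of the forms $s_a+s_b=s_c$ and $s_as_b=s_c$. A *solution of size $\delta\ge1$* assigns invertible real $\delta\times\delta$ matrices to the variables, with $s_1=I$, so that all equations hold. Let $\delta(\mathcal E)$ be the smallest size of a solution, or $\infty$ if there is none.

**Theorem 2.** *Given a system $\mathcal E$ and an integer $q\ge4$, one can construct a pattern $\Omega$, in time polynomial in $q$ and the length of $\mathcal E$, with the following properties. Every index lies in exactly two blocks, and $\Omega$ has sequential overlap $q-2$. For all $j\ge1$ and $1\le r\le qj$,*

$$j\Omega\text{ is sufficient at rank }r\iff r<(q-1)j+\delta(\mathcal E).$$

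*When sufficiency fails in this range, two distinct rank $r$ SPSD matrices, both in general position, agree on $j\Omega$.*

For example, the equations $s_2s_2=s_3$, $s_1+s_1=s_4$ and $s_3+s_4=s_1$ say that $s_2^2=-I$, so $\delta(\mathcal E)=2$. With $q=4$ we get a pattern that is sufficient at rank 4, although its double is not sufficient at rank 8. Recovery is therefore not governed by the ratios of overlap sizes to rank.

### 4.2 Undecidability

A *rank criterion* consists of a shape $\Sigma$ and sets $\mathcal I_1,\dots,\mathcal I_t\subseteq\Sigma$, where the cells in each $\mathcal I_i$ lie in a common block. It is *valid* if every pattern of shape $\Sigma$, of any size, determines every $A\in S^n_+$ satisfying

$$\operatorname{rank}A\big(N(\mathcal I_i),N(\mathcal I_i)\big)=\operatorname{rank}A\qquad(i=1,\dots,t).$$

These submatrices are observed, and general position is not assumed. The sequential condition of [1] is a criterion of this kind.

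**Theorem 3.**

*(a) No algorithm decides whether a rank criterion is valid, even for shapes in which every index lies in exactly two blocks.*

*(b) Fix $q\ge4$, and consider patterns with sequential overlap $q-2$ in which every index lies in exactly two blocks. No algorithm distinguishes those with $r^*(j\Omega)\ge qj$ for all $j$ from those with capacity $q-1$. In particular, for any $1\le\gamma<4/3$, no algorithm returns for every pattern a number between $\alpha/\gamma$ and its capacity $\alpha$.*

*(c) Let $h(k)$ be the least positive integer such that every shape on $k$ blocks has a list as in Theorem 1 with all values at most $h(k)$. Then $h$ is not bounded by any computable function. In particular, no algorithm computes such a list from the shape.*

By taking $q$ large in (b), undecidability appears as soon as the required sequential overlap is lowered from $r$ to $(1-\epsilon)r$, for any fixed $\epsilon>0$.

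For a single pattern and rank, these questions are decidable by Tarski's theorem [17]. The invalid rank criteria can thus be enumerated by searching over sizes and ranks. By (a), the valid ones cannot. Every effectively generated family of valid rank criteria is therefore incomplete.

### 4.3 Fixed rank

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of a system of quadratic equations with integer coefficients [18]. The class $\forall\mathbb R$ consists of their complements and contains coNP.

**Theorem 4.** *A pattern is sufficient at rank 1 if and only if the intersection graph of its blocks is connected. For every fixed $r\ge2$, deciding sufficiency at rank $r$ is $\forall\mathbb R$-complete. The rank constrained version is $\forall\mathbb R$-complete for every fixed $r\ge4$.*

## 5 Discussion

Necessary and sufficient overlap conditions exist for every arrangement of blocks, but they cannot be found by a general method. Explicit answers require restricting the arrangement, as with the chains and stars of [1] or the rings above.

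The failures in Theorem 2 also rule out noise guarantees. The two matrices have identical observations, so on any class containing both, no estimator has an error bound that tends to zero with the noise.

The matrices that fail may form a set of measure zero. We do not determine the complexity of deciding whether *almost every* rank $r$ matrix is its own unique SPSD completion. We also do not know whether the factor $4/3$ can be replaced by an arbitrary constant.

## A Proofs of the Main Results

A *twist* of dimension $\nu\ge1$ assigns to each block $l$ a matrix $U_l\in\mathbb R^{\nu'\times\nu}$ with orthonormal columns, for a common $\nu'\ge\nu$. For $\sigma\in\Sigma$ and $\mathcal I\subseteq\Sigma$, define

$$V_\sigma=\{x:U_lx\text{ is the same for all }l\in\sigma\},\qquad d(\mathcal I)=\nu-\dim\sum_{\sigma\in\mathcal I}V_\sigma .$$

We call $d$ the *profile* of the twist. Note that $d(\emptyset)=\nu$. We write $\sigma(v)$ for the cell containing index $v$. For two blocks, the *moved space* is $M(l,l')=\ker(U_l-U_{l'})^\perp$.

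### A.1 Proof of Theorem 1

*Proof.* Call a twist *nontrivial* if there are $\sigma,\tau\in\Sigma$, blocks $l\in\sigma$ and $l'\in\tau$, and vectors $x\in V_\sigma$ and $y\in V_\tau$ such that

$$\langle U_lx,U_{l'}y\rangle\ne\langle x,y\rangle .$$

This forces $\sigma\ne\tau$. The set $\mathcal P$ of profiles of nontrivial twists depends only on $\Sigma$. We first show that sufficiency fails at rank $r$ if and only if some $d\in\mathcal P$ satisfies (1).

Suppose $A=CC^T$ satisfies A2 and has another SPSD completion. Lemma 1 gives a twist of dimension $r$ with $c_v\in V_{\sigma(v)}$. It is nontrivial because the two completions differ in some entry. If $d(\mathcal I)>0$, the vectors indexed by $N(\mathcal I)$ lie in a subspace of dimension $r-d(\mathcal I)<r$. By general position there are at most $r-d(\mathcal I)$ of them, which is (1).

Conversely, suppose the profile of a nontrivial twist satisfies (1). Extend the twist to dimension $r$ as in Lemma 2. The tuples $(c_v)\in\prod_vV_{\sigma(v)}$ in general position form a nonempty Zariski open set. Put $c'_v=U_lc_v$ for any $l\in\sigma(v)$. The Gram matrices of $(c_v)$ and $(c'_v)$ agree on $\Omega$. By nontriviality, some entry of their difference is a nonzero polynomial in $(c_v)$. Hence they differ for some tuple in general position.

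Dickson's lemma [19] states that every subset of $\mathbb N^m$ has finitely many minimal elements in the coordinatewise order. Let $\mathcal D_\Sigma$ be the set of minimal elements of $\mathcal P$. If $d$ satisfies (1) and $d'\le d$, then $d'$ satisfies (1). So $\mathcal D_\Sigma$ has the required property.

For the rank constrained version, apply the same argument to twists with $\nu'=\nu$. ∎

### A.2 Proof of Theorem 2

*Proof.* We rewrite the system, convert it into a configuration of points and lines, and convert the configuration into a pattern.

**Step 1: sums and proportions.** Replace each equation $s_as_b=s_c$ with two *proportions*, using new variables $t,t'$:

$$t\,s_1^{-1}=t'\,s_b^{-1},\qquad s_a\,t^{-1}=s_c\,(t')^{-1}.$$

Call the resulting system $\mathcal E'$. When $s_1=I$, these proportions imply $s_as_b=s_c$. Sums and proportions are preserved when all variables are multiplied on the right by the same invertible matrix. Any assignment of invertible matrices satisfying $\mathcal E'$ therefore gives a solution of $\mathcal E$ of the same size.

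Conversely, extend a solution of $\mathcal E$ by taking $t=\mu I$ and $t'=\mu s_b$, where $\mu\notin\{0,1\}$ is not an eigenvalue of $s_a$. This satisfies $\mathcal E'$, and in every proportion the common ratio $T$ is such that $T-I$ is invertible.

**Step 2: the configuration.** For each variable $s_a$ of $\mathcal E'$, introduce two *vertical lines* $x_a,x'_a$. For each sum, introduce three new *horizontal lines* $y,y',y''$ and a new *slope* $X$. For each proportion, introduce four new horizontal lines $y,y',z,z'$ and two new slopes $X,Y$.

There are two kinds of points. The *grid points* are the pairs consisting of a vertical and a horizontal line. The *directions* are the slopes and two further points, $0$ and $\infty$.

A vertical line contains its grid points and $\infty$. A horizontal line contains its grid points and $0$. One further line $\ell_\infty$ contains all the directions. The remaining lines are *links*, which have three points:

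$$[a;y,y';X]=\{(x_a,y),\ (x'_a,y'),\ X\}.$$

We include the following links, using the symbols introduced for each equation.

| Equation | Links |
|---|---|
| $s_a+s_b=s_c$ | $[a;y,y';X]$, $[b;y',y'';X]$, $[c;y,y'';X]$ |
| $s_as_b^{-1}=s_cs_e^{-1}$ | $[b;y,y';X]$, $[a;y,y';Y]$, $[e;z,z';X]$, $[c;z,z';Y]$ |

Every line has at least three points, and the incidence graph is connected. Fix one grid point $o$.

A *realization of size $\delta$* assigns to each point $p$ a $\delta$-dimensional subspace $W_p$ of a real vector space, so that:

- **R1.** $W_p\cap W_{p'}=0$ whenever $p\ne p'$.
- **R2.** For each line $\ell$, the space $W_\ell=\sum_{p\in\ell}W_p$ has dimension $2\delta$.
- **R3.** $W_o\cap W_{\ell_\infty}=0$.

**Step 3: the pattern.** There is one block for each point, one for each line, and one further block $*$. The nonempty cells are as follows.

| Cell | Size |
|---|---|
| $\{*,p\}$ for $p\ne o$ | $q-2$ |
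| $\{p,\ell\}$ for $p\in\ell$ | $q-2$ |
| $\{*,o\}$ | $q-1$ |
| $\{*,\ell_\infty\}$, called the *small cell* | $1$ |

Every index lies in two blocks. Listing $*$ first, then the points, and then the lines shows that the pattern has sequential overlap $q-2$. The construction takes polynomial time.

We will use the following rank criterion.

**F.** We have $\operatorname{rank}A(\iota,\iota)=\operatorname{rank}A$ whenever $\iota$ is the union of two distinct cells in a common block, neither of which is the small cell. The same holds when $\iota$ is the union of the small cell and $\{*,o\}$.

In $j\Omega$ each such $\iota$ has at least $qj$ indices, since $2(q-2)\ge q$. Thus A2 implies F when $r\le qj$. Also, every block has at least $qj$ indices.

**Step 4: failure gives a solution.** Suppose $r\le qj$ and a rank $r$ matrix in general position is not determined by $j\Omega$. Lemma 4 gives a realization of size $\delta\ge1$ in $\mathbb R^r$, with $W_o$ orthogonal to the $(q-1)j$ vectors indexed by the cell $\{*,o\}$. General position gives $\delta\le r-(q-1)j$. By Lemma 5, $\delta(\mathcal E)\le r-(q-1)j$.

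**Step 5: a solution gives failure.** Suppose $\delta=\delta(\mathcal E)$ satisfies $(q-1)j+\delta\le r\le qj$. Then $\delta\le j$. Take the realization in $\mathbb R^{3\delta}$ and the spaces $W_{p\ell}=W_\ell\cap W_p^\perp$ given by Lemma 6. Writing $P_W$ for orthogonal projection onto $W$, define

$$U_*=I,\qquad U_p=I-2P_{W_p},\qquad U_\ell=I-2P_{W_\ell}.$$

For $p\in\ell$ we have $U_p-U_\ell=2P_{W_{p\ell}}$. Hence

$$V_{\{*,p\}}^\perp=W_p,\qquad V_{\{p,\ell\}}^\perp=W_{p\ell},\qquad V_{\{*,\ell_\infty\}}^\perp=W_{\ell_\infty}.$$

For nonempty $\mathcal I$, the profile $d(\mathcal I)$ is the dimension of the intersection of the corresponding spaces. By Lemma 6 and R3, it vanishes if $\mathcal I$ contains two cells other than the small cell, or contains both the small cell and $\{*,o\}$. The remaining cases satisfy:

| $\mathcal I$ | Upper bound on $n(\mathcal I)+d(\mathcal I)$ in $j\Omega$ |
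|---|---|
| Empty | $3\delta$ |
| The small cell alone | $j+2\delta$ |
| Any other single cell | $(q-1)j+\delta$ |
| The small cell and one cell of size $(q-2)j$ | $(q-1)j+\delta$ |

All four bounds are at most $r$. Extend the twist to dimension $r$. By Lemma 2, the tuples $(c_v)\in\prod_vV_{\sigma(v)}$ in general position form a nonempty Zariski open set.

Put $c'_v=U_lc_v$ for $l\in\sigma(v)$. On cells involving $*$, we have $c'_v=c_v$. On the cell $\{p,\ell\}$, the orthogonal map $U_p$ fixes $W_{p\ell}$ and so preserves $V_{\{p,\ell\}}$. Thus $(c_v)\mapsto(c'_v)$ is a linear automorphism of $\prod_vV_{\sigma(v)}$, and both tuples can be chosen in general position.

Their Gram matrices have rank $r$ and agree on $j\Omega$. They are distinct by Lemma 1, because every block spans $\mathbb R^r$ and $U_o\ne U_*$. ∎

### A.3 Proof of Theorem 3

*Proof.* Bridson and Wilton [14] proved that no algorithm decides, from a finite presentation, whether a group has a nontrivial finite quotient. By Lemma 7, no algorithm decides whether $\delta(\mathcal E)<\infty$. Given $\mathcal E$, let $\Omega$ be the pattern from Theorem 2, taking $q=4$ in (a) and (c).

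(a) Consider criterion F on the shape of $\Omega$. If $\delta(\mathcal E)=\infty$, it is valid by Lemmas 4 and 5. Otherwise, apply Theorem 2 with $j=\delta(\mathcal E)$ and $r=qj$. This gives two distinct rank $r$ matrices that satisfy F and agree on $j\Omega$, so F is invalid.

(b) If $\delta(\mathcal E)=\infty$, Theorem 2 gives $r^*(j\Omega)\ge qj$ for all $j$. Otherwise it gives

$$r^*(j\Omega)=(q-1)j+\delta(\mathcal E)-1\qquad\text{for all }j\ge\delta(\mathcal E).$$

When $q=4$, the capacity is at least 4 in the first case and equals 3 in the second. An estimate in $[\alpha/\gamma,\alpha]$ with $\gamma<4/3$ would distinguish them.

(c) Suppose $h\le g$ for a computable integer valued function $g$. Let $k$ be the number of blocks of $\Omega$, and take a list for its shape with values at most $g(k)$.

If $\delta=\delta(\mathcal E)$ is finite, then $\delta\Omega$ is not sufficient at rank $q\delta$. Some $d$ in the list therefore satisfies $\delta\,n(\mathcal I)+d(\mathcal I)\le q\delta$ whenever $d(\mathcal I)>0$, where $n(\mathcal I)$ refers to $\Omega$. Each such $\mathcal I$ has $n(\mathcal I)\le q-1$.

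For $j=g(k)$, the same $d$ shows that $j\Omega$ is not sufficient at rank $qj$. Theorem 2 then gives $\delta\le g(k)$. We could thus decide whether $\delta(\mathcal E)<\infty$ by testing the sizes up to $g(k)$ with Tarski's algorithm, a contradiction. Finally, an algorithm producing the lists would give a computable bound on $h$. ∎

### A.4 Proof of Theorem 4

*Proof.* At rank 1, all $c_v$ are nonzero, so intersecting blocks have the same $U_l$ in Lemma 1. Connectivity therefore implies sufficiency. If the graph is disconnected, negate the $c_v$ in one component.

For fixed $r$, failure is described in either version by an existential sentence of polynomial length. The sentence asserts that two Gram matrices agree on $\Omega$, differ elsewhere, and that the $\binom nr$ maximal minors of the first factor are nonzero. This proves membership in $\forall\mathbb R$.

For hardness, start with a system of quadratic equations. Write each unknown as a difference of two unknowns. Rearrange each equation as $P=Q$, where $P$ and $Q$ have nonnegative integer coefficients and positive constant terms. Compute both sides from $s_1=1$ and the unknowns by additions and multiplications, introducing a variable for each intermediate value, and impose $P\cdot s_1=Q$.

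If the original equations are solvable, the resulting system $\mathcal E$ has a solution in positive reals. If not, it has no solution of size 1. Theorem 2 with $q=r$ and $j=1$ proves hardness in both versions for $r\ge4$.

For $r=2$ we eliminate multiplication using Hua's identity. When $s_1=1$, the equations

$$x+s_1=u,\qquad \frac1u+\frac1v=\frac1x,\qquad w+x=v$$

give $w=x^2$. We can then replace $xy=z$ with $(x+y)^2=x^2+y^2+z+z$. Positive solutions extend to positive solutions. The new equations are homogeneous, so any solution in nonzero reals can be rescaled to have $s_1=1$. An equation whose right side variable also occurs on its left cannot hold in nonzero reals, and in that case we output a single block. Otherwise Lemma 8 completes the reduction.

To pass from rank 2 to rank 3, add one new index to every block. Suppose the old pattern is sufficient at rank 2. Taking the Schur complement at the new index turns a rank 3 matrix in general position, and any SPSD completion of it, into a rank 2 matrix in general position and an SPSD completion of that. The complements coincide and the new row is observed, so the new pattern is sufficient.

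Conversely, suppose $(c_v)$ and $(c'_v)$ exhibit failure at rank 2. Use $(c_v,w_v)$ and $(c'_v,w_v)$, with $(0,1)$ at the new index. Every $3\times3$ minor of the first factor is a nonzero polynomial in the scalars $w_v$. A generic choice therefore exhibits failure at rank 3. ∎

## B Technical Results

**Lemma 1.** *Let $A=CC^T$ and $A'=C'C'^T$ agree on $\Omega$, where $C$ has $r$ columns and $C'$ has at least $r$ columns. There is a twist of dimension $r$ with $c'_v=U_lc_v$ for all $l$ and $v\in\rho_l$. For any such twist, $A'=A$ if all $U_l$ are equal. The converse holds if the vectors $c_v$ in each block span $\mathbb R^r$.*

*Proof.* Two families of vectors with the same Gram matrix are related by an isometry between their spans. Apply this to each block, and extend the isometry to $\mathbb R^r$. If the resulting maps coincide, all inner products are preserved. If $A'=A$, a single isometry sends every $c_v$ to $c'_v$, and it equals $U_l$ whenever block $l$ spans $\mathbb R^r$. ∎

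The requirement on $C'$ can always be met by adding zero columns.

**Lemma 2.** *Let $r\le n$, and suppose the profile of a twist of dimension $\nu$ satisfies (1). Then $\nu\le r$. Replace each $U_l$ by $U_l\oplus I_{r-\nu}$. For the extended twist, the tuples $(c_v)\in\prod_vV_{\sigma(v)}$ in which every $r$ vectors are independent form a nonempty Zariski open set.*

*Proof.* Taking $\mathcal I=\emptyset$ in (1) gives $\nu\le r$. The extension replaces $V_\sigma$ with $V_\sigma\oplus\mathbb R^{r-\nu}$ and leaves $d(\mathcal I)$ unchanged for nonempty $\mathcal I$.

Rado's theorem [20] states that finitely many subspaces contain linearly independent representatives if every $t$ of them span a space of dimension at least $t$. Fix $J\subseteq[n]$ with $|J|=r$. For nonempty $J'\subseteq J$, let $\mathcal I=\{\sigma(v):v\in J'\}$. The spaces indexed by $J'$ span a space of dimension $r-d(\mathcal I)$. This is at least $|J'|$, trivially if $d(\mathcal I)=0$ and by (1) otherwise.

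Hence $\det(c_v:v\in J)$ is a nonzero polynomial on $\prod_vV_{\sigma(v)}$. The product of these polynomials over all $J$ is also nonzero. ∎

The next lemma is related to the additivity of moved spaces in [16]. We need it for rectangular isometries.

**Lemma 3.** *For any twist and blocks $a,b,c$, if $M(a,b)\cap M(b,c)=0$, then*

$$M(a,c)=M(a,b)\oplus M(b,c).$$

*Proof.* Let $K=\ker(U_a-U_b)$ and $K'=\ker(U_b-U_c)$. The hypothesis says that $K+K'=\mathbb R^\nu$. We must show $\ker(U_a-U_c)=K\cap K'$, and the inclusion $\supseteq$ is clear.

Suppose $U_ax=U_cx$. Write $x=y+y'$ with $y\in K$ and $y'\in K'$. Then

$$\langle U_ax,U_bx\rangle=\langle U_ax,U_ay\rangle+\langle U_cx,U_cy'\rangle=\|x\|^2.$$

Both $U_ax$ and $U_bx$ have norm $\|x\|$, so they are equal. Hence $x\in K\cap K'$. ∎

**Lemma 4.** *Take any pattern with the shape constructed in Section A.2. Suppose $A=CC^T$ has rank $r$, with $C\in\mathbb R^{n\times r}$, satisfies F, and is not determined. Then there is a realization of size $\delta\ge1$ in $\mathbb R^r$ such that $W_o\perp c_v$ for all $v$ in the cell $\{*,o\}$.*

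*Proof.* Take the twist that Lemma 1 associates with a second completion. The space $M(l,l')$ is orthogonal to every $c_v$ with $v\in\rho_l\cap\rho_{l'}$. Each pair of cells listed in F spans $\mathbb R^r$, so the two corresponding moved spaces intersect trivially.

Define $W_p=M(*,p)$. Criterion F in block $*$ gives R1. Let $p,p'$ be distinct points of a line $\ell$. Applying F and Lemma 3 in blocks $p$, $*$ and $\ell$ gives

$$M(*,\ell)=W_p\oplus M(p,\ell),\qquad W_p\oplus W_{p'}=M(p,p')=M(p,\ell)\oplus M(p',\ell).$$

The first identity, used for both $p$ and $p'$, shows that $M(*,\ell)$ contains $W_p\oplus W_{p'}$. The second shows that $M(p,\ell)\subseteq W_p\oplus W_{p'}$. Therefore

$$M(*,\ell)=W_p\oplus W_{p'}.$$

This holds for every pair among the three or more points of $\ell$, so their spaces have equal dimension. By connectivity, all $W_p$ have the same dimension $\delta$. This proves R2, with $W_\ell=M(*,\ell)$. The last clause of F gives R3.

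If $\delta=0$, every $U_p$ and $U_\ell$ equals $U_*$, and the two completions coincide. Hence $\delta\ge1$. ∎

**Lemma 5.** *A realization of size $\delta\ge1$ gives a solution of $\mathcal E$ of size $\delta$.*

*Proof.* By R1 and R2, each $W_\ell$ is the direct sum of the spaces of any two of its points. By R3, the sum $W_o\oplus W_0\oplus W_\infty$ is direct. Choose bases of the three summands, and write its elements as $(t,u,w)$.

The space of a slope $X$ lies in $W_0\oplus W_\infty$ and meets both summands trivially. It is therefore $\{(0,u,Xu)\}$ for an invertible matrix, which we also call $X$.

Suppose a grid point $p$ has $W_p=\{(t,xt,yt)\}$ for matrices $x,y$. This holds for $o$, with $x=y=0$. The space of another grid point on the same vertical line is a complement of $W_\infty$ in $W_p\oplus W_\infty$. It has the same form, with the same $x$. Similarly, moving along a horizontal line preserves $y$. Thus every grid point has this form, with $x$ depending only on its vertical line and $y$ only on its horizontal line. We name these matrices after the lines.

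Set $s_a=x'_a-x_a$. It is invertible by R1, applied to two grid points on one horizontal line. Applying R2 to the link $[a;y,y';X]$ gives

$$y'-y=Xs_a.\tag{3}$$

The three links of a sum give $Xs_a+Xs_b=Xs_c$, and hence $s_a+s_b=s_c$. The four links of a proportion give $Xs_b=Ys_a$ and $Xs_e=Ys_c$, and hence

$$s_as_b^{-1}=Y^{-1}X=s_cs_e^{-1}.$$

So $\mathcal E'$ is satisfied, and Step 1 of Section A.2 completes the proof. ∎

**Lemma 6.** *If $\mathcal E$ has a solution of size $\delta$, there is a realization of size $\delta$ in Euclidean space $\mathbb R^{3\delta}$ with the following property. Put $W_{p\ell}=W_\ell\cap W_p^\perp$ for $p\in\ell$. Any two members of the family consisting of all $W_p$ and all $W_{p\ell}$ intersect trivially.*

*Proof.* Extend the solution to $\mathcal E'$ as in Step 1. We assign matrices to lines and slopes, using new real parameters for each variable and each equation.

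- For a variable, put $x_a=\alpha_aI$ and $x'_a=\alpha_aI+s_a$.
- For a sum $s_a+s_b=s_c$, put
$$X=\lambda I,\quad y=\beta I,\quad y'=\beta I+\lambda s_a,\quad y''=\beta I+\lambda s_c.$$
- For a proportion $s_as_b^{-1}=s_cs_e^{-1}=T$, put
$$X=\lambda T,\quad Y=\lambda I,\quad y=\beta I,\quad y'=\beta I+\lambda s_a,\quad z=\gamma I,\quad z'=\gamma I+\lambda s_c.$$

Equation (3) holds for every link. Define the *intercept* of $[a;y,y';X]$ to be $y-Xx_a$. We claim that each of the following differences is invertible for generic parameters. It is enough to check that each determinant is a nonzero polynomial.

1. *Two vertical lines, or two horizontal lines.* If they have different scalar offsets, let one offset tend to infinity. Otherwise their difference is $\pm s_i$ or $\pm\lambda s_i$ for some $i$.
2. *Two slopes, or a slope and the zero matrix.* Slopes from different equations are independent scalar multiples of invertible matrices. The two slopes of a proportion differ by $\lambda(T-I)$.
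3. *The intercepts of two links with the same slope.* In a proportion, they have different offsets $\beta$ and $\gamma$. In a sum, the three intercepts minus $\beta I$ are $-\lambda\alpha_aI$, $\lambda(s_a-\alpha_bI)$ and $-\lambda\alpha_cI$. Here $s_a$ is invertible, and $a\ne c$ because $s_b\ne0$.

Fix such parameters. Assign the space $\{(t,xt,yt)\}$ to a grid point $(x,y)$. Assign $\{(0,u,Xu)\}$ to a slope $X$, $\{(0,u,0)\}$ to $0$, and $\{(0,0,w)\}$ to $\infty$. Items 1 and 2 give R1, and R3 is immediate.

The spaces of the lines are given by the equations $t=0$ for $\ell_\infty$, $u=xt$ for a vertical line, $w=yt$ for a horizontal line, and $w=Xu+Bt$ for a link with intercept $B$. This gives R2. By items 1–3, any two of these spaces intersect in dimension exactly $\delta$. In particular,

$$W_\ell\cap W_{\ell'}=W_p\qquad\text{if }\ell\ne\ell'\text{ both contain }p.\tag{4}$$

It remains to choose the inner product. For subspaces $S,S'$ of equal dimension, the condition $S\cap (S')^\perp=0$ is the nonvanishing of a polynomial in the inner product. That polynomial is nonzero, because we can declare a common complement of $S$ and $S'$ to be orthogonal to $S'$. We may therefore choose an inner product such that, for all $p\ne p'$ and all $\ell$,

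$$W_{p'}\cap W_p^\perp=0,\qquad W_\ell\cap(W_p\oplus W_{p'})^\perp=0.$$

The first condition gives $W_{p'}\cap W_{p\ell}=0$, and $W_p\cap W_{p\ell}=0$ by definition. The second gives $W_{p\ell}\cap W_{p'\ell'}=0$ for $p\ne p'$. Finally, (4) gives $W_{p\ell}\cap W_{p\ell'}\subseteq W_p\cap W_p^\perp=0$ for $\ell\ne\ell'$. An orthonormal basis identifies the space with Euclidean $\mathbb R^{3\delta}$. ∎

**Lemma 7.** *From a finite presentation of a group $\Gamma$, one can compute a system $\mathcal E$ such that $\delta(\mathcal E)<\infty$ if and only if $\Gamma$ has a nontrivial finite quotient.*

*Proof.* By adding a generator for each inverse, we may assume the relators are positive words in generators $g_1,\dots,g_t$, with $t\ge1$. Impose $w(g_1,\dots,g_t)=I$ for each relator $w$. With a new variable $L$, also impose

$$L+\sum_{i=1}^t(g_i+2I)=3tI.$$

To obtain a system, introduce variables for the prefixes of the relators, for $2I,\dots,3tI$, for each $g_i+2I$, and for the partial sums of $\sum_i(g_i+2I)$.

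A solution gives a finite dimensional representation of $\Gamma$. It is nontrivial because $L=\sum_i(I-g_i)$ is invertible. Malcev's theorem [21] states that finitely generated linear groups are residually finite. The image of $\Gamma$, and hence $\Gamma$, has a nontrivial finite quotient.

Conversely, let a nontrivial finite quotient act by translation on the real functions on it that sum to zero. The matrices $g_i$ are orthogonal and have no common nonzero fixed vector. Their products are invertible. The matrices $g_i+2I$ and their partial sums have positive definite symmetric parts, so they are invertible too. Finally,

$$x^TLx=\tfrac12\sum_i\|x-g_ix\|^2>0\qquad(x\ne0),$$

so $L$ is invertible. This is a solution. ∎

**Lemma 8.** *Consider a nonempty set of equations of the forms $x_a+x_b=x_c$ and $x_a^{-1}+x_b^{-1}=x_c^{-1}$, each with $a\ne c$. One can construct in polynomial time a pattern with two properties. If it is not sufficient at rank 2, the equations have a solution in nonzero reals. If the equations have a positive solution, it is not sufficient at rank 2.*

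*Proof.* **Construction.** Start with two blocks $K,K'$. A *row* is a block that shares one new index with $K$ and another with $K'$. To *join* two indices means to add a block consisting of that pair.

For each equation $x_a+x_b=x_c$:

1. Add two rows $R,R'$. Give $R$ two further indices, labelled $a$ and $c$. Give $R'$ one further index, labelled $b$.
2. Add a block of three new indices $\{e,u,u'\}$, and put $e$ in $K$.
3. Join $u$ to the index labelled $c$ in $R$ and to the index labelled $b$ in $R'$.
4. Join $u'$ to the index labelled $a$ in $R$ and to the index in $R'\cap K'$.

For a reciprocal equation, do the same with $K$ and $K'$ exchanged. Finally, join every two indices with the same label. They lie in different rows, since $a\ne c$.

**Failure gives a solution.** Let $A$ have rank 2 and be in general position, and let $A'\ne A$ be another completion. Put $z_v=(c_v,c'_v)$, and use the bilinear form

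$$[(c,c'),(f,f')]=\langle c',f'\rangle-\langle c,f\rangle .$$

Then $[z_u,z_v]=A'(u,v)-A(u,v)$, and the $z_v$ are pairwise independent. A subspace on which the form vanishes projects injectively to $\mathbb R^2$, so it has dimension at most 2. Each block therefore spans such a plane. Moreover, a vector $z$ with $[z,z]=0$ that is orthogonal to such a plane belongs to it.

Write $K,K'$ also for the planes spanned by those blocks. If $K=K'$, every row lies in this plane. So does each $z_u$ and $z_{u'}$, being orthogonal to two independent vectors of the plane. Then $A'=A$, a contradiction.

The left and right kernels of the pairing between $K$ and $K'$ both equal $K\cap K'$. If this intersection had dimension 1, the pairing would have rank 1. Every row would then have an index whose vector lies in $K\cap K'$. There are at least two rows, so this contradicts pairwise independence.

The pairing is therefore nondegenerate. Choose coordinates on $K\oplus K'$ in which

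$$[(\xi,\eta),(\xi',\eta')]=\det(\xi,\eta')+\det(\xi',\eta).\tag{5}$$

A row $R$ is spanned by $(\theta_R,0)$ and $(0,\theta_R)$, and the vectors $\theta_R\in\mathbb R^2$ are pairwise independent. Up to scaling, a labelled index of $R$ has vector

$$p_R(x)=(x\theta_R,\theta_R),\qquad x\ne0.$$

We call $x$ its value. Since $[p_R(x),p_{R'}(x')]=(x-x')\det(\theta_R,\theta_{R'})$, indices with the same label have the same value.

Consider a sum. Write $z_e=(\theta,0)$, where $\theta$ is independent of every $\theta_R$. Rescaling vectors preserves orthogonality, so we may assume $z_{u'}=z_u+z_e$. The functional $\xi\mapsto[z_u,(\xi,0)]$ vanishes at $\theta$, so it equals $\alpha\det(\theta,\xi)$ for some $\alpha$. If $z_u\perp p_R(x)$ and $z_{u'}\perp p_R(x')$, subtraction gives

$$\big(\alpha(x'-x)+1\big)\det(\theta,\theta_R)=0.$$

Applying this to both rows gives $\alpha(x_c-x_a)=1=\alpha x_b$. Hence $x_a+x_b=x_c$. Exchanging the two coordinates negates (5) and inverts all values, which handles the reciprocal equations.

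**A positive solution gives failure.** Use the form (5), extended by one orthogonal positive coordinate for each equation. It has exactly two negative squares. Choose pairwise independent $\theta_R$. Assign to the indices of each row the vectors $(\theta_R,0)$, $(0,\theta_R)$ and $p_R(x)$, using the values in the solution.

For a sum, take a real parameter $t$ and put

$$z_e=(\theta_R+t\theta_{R'},0),\qquad w=p_R(x_b)+t\,p_{R'}(x_c),\qquad w'=p_R(0)+t\,p_{R'}(x_a).$$

Then $w$ is orthogonal to $p_R(x_c)$, $p_{R'}(x_b)$ and $z_e$. Also, $w'$ is orthogonal to $p_R(x_a)$ and $p_{R'}(0)$. Furthermore,

$$w-w'=x_bz_e,\qquad [w,w]=-2t\,x_a\det(\theta_R,\theta_{R'}).$$

Choose $t$ so that $[w,w]<0$ and $z_e$ is not proportional to any vector already assigned. Choose $h$ along the new coordinate with $[h,h]=-[w,w]$, and put $z_u=w+h$ and $z_{u'}=w'+h$. The form now vanishes on all blocks belonging to this equation. Treat a reciprocal equation in the same way after exchanging coordinates, again choosing the sign of $t$ so that $[w,w]<0$.

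The resulting vectors are pairwise independent. The form vanishes on every block, but not on all pairs. Positive definite subspaces of codimension 2 form a nonempty open subset of the Grassmannian. We can therefore choose one, $P$, that meets each plane $\operatorname{span}(z_u,z_v)$ trivially.

Decompose $z_v=c_v+c'_v$ along $P^\perp\oplus P$, and set

$$A(u,v)=-[c_u,c_v],\qquad A'(u,v)=[c'_u,c'_v].$$

These are distinct SPSD matrices that agree on the pattern, and $A$ has rank 2 and is in general position. ∎

**Corollary 9.** *The ring described in Section 3 is sufficient at rank $r$ if and only if (2) holds.*

*Proof.* Assume (2), and take the twist of any completion of a matrix in general position. The maps $U_l$ agree across every overlap of size at least $r$. They are therefore constant on the three arcs obtained by cutting the three smallest overlaps.

Any two of these overlaps together contain at least $r$ indices, so the three moved spaces intersect pairwise trivially. By Lemma 3, each is the direct sum of the other two. Hence all three vanish, and the completion is unique.

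If $b_1+b_2<r$, cut the two smallest overlaps and assign the scalars $1$ and $-1$ to the two arcs. This twist satisfies (1).

If $b_4<r$, then $r\ge2$. Choose lines $L,L'\subset\mathbb R^2$ that are neither equal nor orthogonal. Cut the four smallest overlaps, and assign to the four arcs, in cyclic order,

$$I,\qquad I-2P_L,\qquad -I,\qquad I-2P_{L'}.$$

The four moved spaces are distinct lines, so (1) holds again. In either case, Lemmas 1 and 2 give a matrix in general position with a second completion. ∎
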